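\documentclass[12pt]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{The worst case size of an independence test in a multivariate Poisson model, with and without Bartlett correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the likelihood ratio test for a common variate in a system of Poisson variables. The means and the dimension may vary with the sample size, provided that the means stay bounded and that the smallest expected total count tends to infinity.

We find the least favourable asymptotic null distribution over this class. It is that of $2(V-1-\log V)I\{V<1\}$, with $V$ standard exponential, both for each fixed dimension and for unrestricted dimension. In particular, the nominal 5\% test has asymptotic size 10.03\%. The upper bound uses the recent proof of Gaffke's conjecture by Vlassis and Thomas.

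A more accurate Bartlett factor is no remedy. With the exact expectation in the factor, the asymptotic size at nominal level $\alpha$ is equivalent to $1/\{4\log(1/\alpha)\}$ as $\alpha\to0$, which is the worst that Markov's inequality permits. In dimension two, Larsson's first order factor keeps it below a constant times $\alpha$.
\end{abstract}

\section{Introduction}

A Bartlett correction rescales a log likelihood ratio statistic so that its expectation agrees with that of its limit distribution (Bartlett, 1937, Lawley, 1956). Usually the expectation is expanded to order $n^{-1}$, where $n$ is the sample size. One may hope to do better by adding terms, or by computing the expectation through simulation (Rocke, 1989). Here we determine how far this can lead in a model for counts.

The model is that of Karlis (2003). We observe $n$ independent copies of $(Y_1,\dots,Y_m)$, where $Y_j=U+X_j$, and $U,X_1,\dots,X_m$ are independent Poisson variables with means $\lambda,\mu_1,\dots,\mu_m$. Let $Q_n$ be twice the log likelihood ratio for $H_0$: $\lambda=0$ against $H_1$: $\lambda>0$. For fixed $m$ and $\mu_j$, its null limit is $Z_+^2$, where $Z$ is standard normal and $Z_+=\max(Z,0)$ (Chernoff, 1954, Self and Liang, 1987). At nominal level $\alpha<1/2$, the critical value is therefore $x_\alpha=\chi_1^2(2\alpha)$, the upper $2\alpha$ point of $\chi^2(1)$.

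Larsson (2021) calculated a Bartlett factor for this test. For $m=2$, his corrected test rejects when
\begin{equation}
Q_n>(1+n^{-1}\hat R)x_\alpha,\qquad
\hat R=\frac{1+9\bar y_1+9\bar y_2+15\bar y_1\bar y_2}{6\bar y_1\bar y_2},\label{Lar}
\end{equation}
where the $\bar y_j$ are the sample means. In his simulations the correction was less successful for smaller means and in higher dimensions. He suggested nonlinear corrections, computer intensive methods and use of the probability of a positive estimate as ways forward.

To cover small means and high dimensions together, fix any $C\geq1$. A \emph{null sequence} specifies, for each $n$, a dimension $m\geq2$ and means $0<\mu_j\leq C$, with $\lambda=0$. We call it \emph{admissible} if $n\min_j\mu_j\to\infty$. In the spirit of Andrews and Guggenberger (2010), the \emph{asymptotic size} of a test is the supremum, over admissible sequences, of the upper limit of its rejection probability. For $x>0$, define $t_x\in(0,1)$ and $G(x)$ by
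\begin{equation}
2(t_x-1-\log t_x)=x,\qquad G(x)=1-e^{-t_x}.\label{G}
\end{equation}
Thus $G$ is the tail function of the variable in the abstract.

Our main result, theorem 1, is that the test $Q_n>x$ has asymptotic size exactly $G(x)$. This holds in every fixed dimension, and also when $m$ may grow at any rate. Theorem 2 shows that, at small levels, a Bartlett factor that matches the expectation exactly makes the asymptotic size much larger. By proposition 2, this does not happen for the first order test (\ref{Lar}).

The closest earlier example is due to Berrett and Samworth (2021). They showed that the Pearson and likelihood ratio tests in a $2\times2$ table with rare categories have Poisson type limits and incorrect size. Our lower bounds use sequences of the same kind. Most of the work lies in proving that no admissible sequence is worse for the uncorrected test. For other difficulties with Bartlett correction, see Frydenberg and Jensen (1989) on lattice data and He et al.\ (2021) on growing dimension. For poor or nonstandard boundary approximations, see Elkantassi et al.\ (2023) and Battey et al.\ (2024). None of these papers gives the asymptotic size of the present test.

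For the upper bound we reduce the problem to one about Poisson processes. The closest known inequality is that of Ming et al.\ (2026a, theorem 3.3): if $V_1,\dots,V_k$ are independent and nonnegative with means at most one, then
\begin{equation}
\Pr\Big\{2\sup_{0\leq\omega\leq1}\sum_i\log(1-\omega+\omega V_i)\geq x\Big\}\leq e^{-x/2}.\label{Ming}
\end{equation}
We deduce the sharp analogue for Poisson processes from a theorem in a recent preprint by Vlassis and Thomas (2026). The bound is $G(x)$, which is smaller than $e^{-x/2}$ by a factor that tends to $e$ as $x\to\infty$.

Section 2 contains this inequality, and section 3 approximates the likelihood. The uncorrected test is treated in section 4 and the corrected tests in section 5. Numerical values follow in section 6, and section 7 sums up.

\section{A tail bound for Poisson processes}

We use the following result, conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). It is restated as theorem 2.1 of Ming et al.\ (2026b). Let $(D_0,\dots,D_k)$ be Dirichlet$(1,\dots,1)$, and put $K_k(v)=\Pr(\sum_{l=1}^kv_lD_l\leq1)$. If $V_1,\dots,V_k$ are independent and nonnegative with means at most one, then
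\begin{equation}
\Pr\{K_k(V_1,\dots,V_k)\leq\beta\}\leq\beta,\qquad0\leq\beta\leq1.\label{VT}
\end{equation}

Throughout, $N_t$ is Poisson with mean $t$, and
$$D(k,t)=2\{k\log(k/t)-k+t\}I\{k>t\}.$$

\begin{proposition}
Let $w_1,w_2,\dots$ be the points of a Poisson process on $(0,\infty)$ whose intensity measure $\nu$ satisfies $\int w\,d\nu\leq1$, and let
$$T=2\sup_{\tau\geq0}\Big\{\sum_i\log(1+\tau w_i)-\tau\Big\}.$$
Then $\Pr(T\geq x)\leq G(x)$ for all $x>0$. For each $x$, equality holds for some $\nu$.
\end{proposition}

\begin{proof}
Suppose first that $\nu$ is finite, and let $N$ be the number of points. Take independent standard exponentials $E_i$, and put $S=\sum_iw_iE_i$ and $K=\Pr(S\leq1\mid w_1,\dots,w_N)$.

Give each point an independent uniform label in $\{1,\dots,k\}$, and let $V_l$ be $k$ times the sum of the points with label $l$. The $V_l$ are independent with means at most one. As $k\to\infty$, the labels are distinct with probability tending to one. Given $N$, the vector $(kD_1,\dots,kD_N)$ converges in distribution to $(E_1,\dots,E_N)$, and $S$ has no atom at one. Hence $K_k(V_1,\dots,V_k)\to K$ in probability, and (\ref{VT}) gives $\Pr(K\leq\beta)\leq\beta$ for all $\beta$.

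Gaffke (2005) bounded his statistic by the reciprocal of a likelihood ratio. We sharpen this step by the classical comparison of an increasing hazard rate with a constant one (Barlow and Marshall, 1964). Fix the points, with $N\geq1$. The density of $S$ is log-concave, being a convolution of log-concave densities, so $H(y)=-\log\Pr(S>y)$ is convex. Put $t=H(1)$ and $c=H'(1)>0$. Then $K=1-e^{-t}$ and $H(S)\geq t+c(S-1)$. Since $H(S)$ is standard exponential, we get with $b=\tau/c$ that
$$e^\tau\prod_i(1+\tau w_i)^{-1}=Ee^{-\tau(S-1)}\geq Ee^{-b\{H(S)-t\}}=\frac{e^{bt}}{1+b}.$$
It follows that $T\leq2\sup_{b\geq0}\{\log(1+b)-bt\}=D(1,t)$. Thus $T\geq x$ implies $t\leq t_x$, that is, $K\leq G(x)$. As $T=0$ when $N=0$, the bound is proved for finite $\nu$.

For general $\nu$, keep only the points above $\delta$. The resulting statistics increase to $T$ as $\delta\downarrow0$, and the bound carries over because $G$ is continuous.

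Finally, let $\nu$ be a mass $t$ at the point $1/t$. Then $T=D(N_t,t)$, and for $t=t_x$ we have $\Pr(T\geq x)=\Pr(N_t\geq1)=G(x)$.
\end{proof}

Letting $t\to\infty$ in the last example, the central limit theorem yields
\begin{equation}
\Pr(Z_+^2\geq x)\leq G(x).\label{ZG}
\end{equation}

Proposition 1 also has a direct use. Consider a Poisson process with intensity $b(y)+\tau\sigma(y)$, where $b>0$ and the probability density $\sigma$ are known. With $w=\sigma/b$, $T$ is the likelihood ratio statistic for $\tau=0$ against $\tau>0$, the discovery statistic of particle physics (Cowan et al., 2011). So $G$ is its exact worst case null tail over all signal shapes and backgrounds.

\section{Asymptotic approximation of the likelihood}

All probabilities now refer to a null sequence, ordered so that $\mu_1\leq\dots\leq\mu_m$. The phrase ``with high probability'' means with probability tending to one. Let $y_{ij}$ be variable $j$ in observation $i$, and write
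$$p_1=\prod_j\mu_j,\quad s_1=\sum_j\mu_j^{-1},\quad \hat s_1=\sum_j\bar y_j^{-1},\quad r=p_1^{-1}\prod_j\bar y_j,$$
$$z_i=\min_jy_{ij},\quad a_i=\prod_jy_{ij},\quad W_i=a_i/p_1,\quad a_i^*=\prod_{j\geq2}y_{ij},\quad p_*=\prod_{j\geq2}\mu_j.$$
The index $i$ is dropped for a generic observation. Note that $EW=1$. We also put $g(u)=u-\log(1+u)\geq0$ for $u>-1$.

The likelihood is maximized over $\lambda\geq0$ and $\mu_j\geq0$. At a maximum, the score equations give
$$\hat\lambda=n^{-1}\sum_i\hat E(U\mid y_{i1},\dots,y_{im}),\qquad\hat\mu_j=\bar y_j-\hat\lambda,$$
where $\hat E$ refers to the fitted model (Karlis, 2003). These identities also hold on the boundary, where $U=0$ or $U=Y_j$. In particular,
\begin{equation}
\hat\lambda\leq\bar z=n^{-1}\sum_iz_i,\label{zbar}
\end{equation}
so $Q_n=0$ if all $z_i$ vanish. Otherwise, as in Larsson (2021), $Q_n=2l(\hat\lambda)$, where $\hat\lambda$ maximizes
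\begin{equation}
l(\lambda)=\sum_i\log F_i(\xi)-n\lambda-n\sum_j\bar y_j\,g(-\lambda/\bar y_j)\label{l}
\end{equation}
over $0\leq\lambda\leq\min_j\bar y_j$. At the right endpoint, $l$ is defined as a limit. Here, with $(y)_u=y(y-1)\cdots(y-u+1)$,
$$\xi=\xi(\lambda)=\frac{\lambda}{\prod_j(\bar y_j-\lambda)},\qquad
F_i(\xi)=\sum_{u=0}^{z_i}\frac{\xi^u}{u!}\prod_j(y_{ij})_u.$$
Using $(y)_u\leq y^u$ in all coordinates but one, we get
\begin{equation}
F_i(\xi)\leq(1+\xi a_i/z_i)^{z_i},\qquad F_i(\xi)\leq(1+\xi a_i^*)^{y_{i1}},\label{F}
\end{equation}
where the first bound is read as one if $z_i=0$. Insert the second bound into (\ref{l}), and drop the terms with $j\geq2$ in the last sum. For $\lambda<\min_{j\geq2}\bar y_j$ and $\omega=\lambda/\bar y_1$, this gives
\begin{equation}
l(\lambda)\leq\sum_iy_{i1}\log\Big\{1-\omega+\frac{\omega a_i^*}{\prod_{j\geq2}(\bar y_j-\lambda)}\Big\}.\label{mix}
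\end{equation}

The first lemma supplies the examples for the lower bounds.

\begin{lemma}
Let $m$ be fixed, $\mu_m\to0$ and $np_1\to t\in(0,\infty)$. Then $Q_n\to D(N_t,t)$ in distribution. If $t<1$, then $\Pr(Q_n>0)\to1-e^{-t}$. If $n\mu_j^m\to t$ for every $j$, then $EQ_n\to ED(N_t,t)$.
\end{lemma}

\begin{proof}
We have $n\mu_1=np_1/p_*\to\infty$, so $\bar y_j/\mu_j\to1$ and $\hat t=n\prod_j\bar y_j\to t$ in probability. Both $n\Pr(a\geq1)$ and $n\Pr(a=1)$ tend to $t$. Hence, with high probability all $a_i\leq1$, and $A=\sum_ia_i\to N_t$ in distribution. By (\ref{zbar}), we need only consider $\tau=n\lambda\in[0,A]$. Uniformly on this interval, (\ref{l}) gives
$$l(\lambda)=A\log(1+\tau/t)-\tau+o_p(1).$$
Therefore $Q_n=D(A,t)+o_p(1)$. The second claim follows since $Q_n=0$ when $A=0$, while $D(k,t)\geq D(1,t)>0$ for $k\geq1>t$.

For the last claim it suffices to bound $EQ_n^2$. Let $A\geq1$ and $S_j=n\bar y_j$. The coefficient of $\xi^k$ in $\prod_iF_i(\xi)$ is at most $A^k/k!$, and it is zero unless $k\leq\min(A,S_1,\dots,S_m)$. For such $k$, the function $e^\tau(1-\tau/S_j)^{S_j-k}$ is largest at $\tau=k$, so it is at most $e^k$. Summing over these $k$,
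$$e^{l(\lambda)}\leq\sum_k\frac{e^{-\tau}\tau^k}{k!}\Big(\frac A{\hat t}\Big)^k\prod_je^\tau\Big(1-\frac\tau{S_j}\Big)^{S_j-k}\leq\max(1,e^mA/\hat t)^A.$$
Hence $Q_n\leq2A\{m+\log A+(-\log\hat t)_+\}$. All moments of $A$ are bounded, because $nEa^k=O(1)$ for each $k\geq1$. Also, $\hat t\geq n^{1-m}$ when $A\geq1$, and $\Pr(\hat t<t/2)=O(n^{-1/2})$ by Chebyshev's inequality. So $(-\log\hat t)_+I\{A\geq1\}$ has bounded moments too, and $EQ_n^2=O(1)$.
\end{proof}

Next, we show that the usual limit is an upper bound when $m$ is fixed and $np_1\to\infty$, however unequal the means are.

\begin{lemma}
If $m$ is fixed and $np_1\to\infty$, then $\limsup\Pr(Q_n>x)\leq\Pr(Z_+^2>x)$ for all $x>0$.
\end{lemma}

\begin{proof}
Passing to a subsequence, assume that the vector of means has a limit $\mu^0$. Since $n\mu_j\to\infty$, we have $\bar y_j/\mu_j\to1$ in probability. We first show that
\begin{equation}
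\hat\lambda=o_p(p_1).\label{cons}
\end{equation}

If $\mu_1^0>0$, we argue as Wald (1949). Let $h(y;\lambda,v)$ be the log likelihood ratio of one observation, for the model with common mean $\lambda$ and marginal means $v$ against the independent model with the same margins. Then $l(\lambda)=\sum_ih(y_i;\lambda,\bar y)$. The function $h$ is continuous in $(\lambda,v)$ with values in $[-\infty,\infty)$, and for $v$ near $\mu^0$ it is at most a constant times $1+|y|^2$. For $\lambda>0$, $h(\cdot\,;\lambda,\mu^0)$ has negative expectation under $\mu^0$, by Jensen's inequality.

By monotone convergence, each point $(\lambda,\mu^0)$ with $\lambda>0$ has a neighbourhood $O$ and a constant $B$ such that $\max(-B,\sup_Oh)$ has negative expectation under $\mu^0$. Along the sequence, the expectation of this function converges to that value and its variance is bounded. So its sample mean is negative with high probability. For any $\eta>0$, finitely many such neighbourhoods cover $[\eta,\mu_1^0]\times\{\mu^0\}$. Since $l(\hat\lambda)\geq0$, (\ref{cons}) follows.

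If $\mu_1^0=0$, then (\ref{zbar}) and $Ez\leq p_1$ give $\hat\lambda/\bar y_j\to0$ in probability for $j\geq2$. Fix $\delta\in(0,1]$. By (\ref{mix}), with high probability $0\leq l(\hat\lambda)\leq\psi(\hat\lambda/\bar y_1)$, where
$$\psi(\omega)=\sum_iy_{i1}\log\{1-\omega+\omega(1+\delta)a_i^*/p_*\}$$
is concave and $\psi(0)=0$. For fixed $0<\eta\leq C^{1-m}/2$,
$$E\psi(\eta p_*)=n\mu_1\big[\delta\eta p_*-Eg\{\eta(1+\delta)a^*-\eta p_*\}\big].$$
The last expectation is at least $cp_*$, where $c>0$ depends only on $\eta,m,C$. To see this, use the event $a^*=0$ if $p_*\geq1/2$, and the event $a^*=1$ otherwise. Their probabilities are at least $e^{-C}$ and $p_*e^{-mC}$, respectively. Choosing $\delta\leq c/(2\eta)$, we get $E\psi(\eta p_*)\leq-cnp_1/2$. Moreover, $\Var\psi(\eta p_*)=O(np_1)$, since $|\log(1+u)|\leq2|u|$ for $u\geq-1/2$. Thus, with high probability $\psi(\eta p_*)<0$, and concavity forces $\hat\lambda<\eta p_*\bar y_1$. This proves (\ref{cons}).

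Now put $b_i=a_i^2-\prod_j(y_{ij})_2$. There is an absolute constant $c_0$ such that
$$|\log F_i(\xi)-\xi a_i+\xi^2b_i/2|\leq c_0(\xi a_i)^3,\qquad\xi\geq0.$$
For $\xi a_i\leq1$ this is a Taylor expansion. For $\xi a_i>1$ it follows from $0\leq\log F_i\leq\xi a_i$ and $0\leq b_i\leq a_i^2$. Since $Ea^k=O(p_1)$ for each $k\geq1$, we have
$$\sum_ia_i=np_1\{1+o_p(1)\},\quad\sum_ib_i=nEb+o_p(np_1),\quad\sum_ia_i^3=O_p(np_1),$$
where $Eb=p_1^2\{\prod_j(1+\mu_j^{-1})-1\}$. Also $s_1=O(1/p_1)$, so (\ref{cons}) gives $\hat\lambda s_1=o_p(1)$ and
$$\xi(\hat\lambda)=\frac{\hat\lambda}{rp_1}\big[1+\hat\lambda s_1\{1+o_p(1)\}\big].$$
The last term of (\ref{l}) is $-n\hat\lambda^2s_1\{1+o_p(1)\}/2$. Collecting terms,
$$l(\hat\lambda)=\hat\lambda M-\tfrac12n\hat\lambda^2\{J+o_p(1/p_1)\},$$
where
$$M=r^{-1}\sum_iW_i-n,\qquad J=\prod_j(1+\mu_j^{-1})-1-s_1\geq1/p_1.$$
Consequently, $Q_n\leq\{1+o_p(1)\}M_+^2/(nJ)$.

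It remains to show that $M/\sqrt{nJ}$ is asymptotically standard normal. Write $r=1+\sum_j(\bar y_j/\mu_j-1)+r_2$. The remainder $r_2$ is a sum of orthogonal products of at least two factors $\bar y_j/\mu_j-1$, so $Er_2^2\leq J/n^2$. We have $rM=\sum_i\zeta_i-nr_2$, where
$$\zeta_i=W_i-1-\sum_j(y_{ij}/\mu_j-1)$$
has mean zero, variance $J$ and fourth moment $O(p_1^{-3})$. Since $E\zeta^4/(nJ^2)=O\{1/(np_1)\}$, Lyapunov's theorem applies.
\end{proof}

The last lemma is the main step. It places no restriction on the growth of $m$, and it does not require $Q_n$ to have a limit distribution.

\begin{lemma}
If $m\to\infty$ or $\mu_2\to0$, then $\limsup\Pr(Q_n>x)\leq G(x)$ for all $x>0$.
\end{lemma}

\begin{proof}
\emph{Preliminaries.} Let $q=1-e^{-C}$ and $\rho=\Pr(z\geq1)$. Since $z\leq Y_1I\{a^*\geq1\}$ and $s_1\leq m/\mu_1$,
\begin{equation}
s_1\rho\leq s_1Ez\leq m\mu_2q^{m-2}\to0,\qquad s_1\geq\max(m/C,1/\mu_2)\to\infty.\label{rare}
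\end{equation}
Along any subsequence where $nEz\to0$, we have $Q_n=0$ with high probability. We may therefore assume that $nEz$ is bounded away from zero, and then (\ref{rare}) gives $s_1/n\to0$. Now
$$E\sum_j(\bar y_j/\mu_j-1)^2=s_1/n,\qquad Er=1,\qquad\Var r\leq e^{s_1/n}-1.$$
So $\hat s_1\leq2s_1$ with high probability, and $r-1=O_p(\sqrt{s_1/n})$. By (\ref{zbar}) and (\ref{rare}), $s_1\hat\lambda=o_p(1)$.

For $u\geq0$ and $c\geq1$, we will use the inequalities
\begin{equation}
g(u)\geq\frac{u^2}{2(1+u)},\qquad g(cu)\leq c^2g(u),\qquad\log^2(1+u)\leq2g(u).\label{g}
\end{equation}
The first two follow from $g(u)=\int_0^uv(1+v)^{-1}dv$, and the third from $e^v-1-v\geq v^2/2$ for $v\geq0$. Define
$$f(\theta)=\sum_i\log(1+\theta W_i)-n\theta,\qquad f^*(\theta)=\sum_{i:z_i\geq1}z_i\log(1+\theta W_i/z_i)-n\theta,$$
and $\Gamma(\theta)=-Ef(\theta)=nEg(\theta W)$. We will show that
\begin{equation}
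Q_n\leq2\sup_{\theta\geq0}f(\theta)+o_p(1).\label{red}
\end{equation}

\emph{The estimated means.} Put $\hat\theta=p_1\xi(\hat\lambda)$. Then $\hat\lambda=r\hat\theta\prod_j(1-\hat\lambda/\bar y_j)$, and the product lies between $1-\hat\lambda\hat s_1$ and $1$. Hence $s_1\hat\theta=o_p(1)$, and with high probability $\hat\lambda\geq\hat\theta-\hat\theta|r-1|-8s_1\hat\theta^2$. On this event, (\ref{l}) and (\ref{F}) yield
\begin{equation}
0\leq Q_n/2\leq f^*(\hat\theta)+\Delta,\qquad\Delta=n\hat\theta|r-1|+8ns_1\hat\theta^2.\label{Delta}
\end{equation}
By Jensen's inequality given $W>0$, and by (\ref{g}),
$$\Gamma(\theta)\geq n\rho\,g(\theta/\rho)\geq\frac{n\theta^2}{2(\rho+\theta)}.$$
Therefore $ns_1\hat\theta^2\leq2(s_1\rho+s_1\hat\theta)\Gamma(\hat\theta)=o_p(1)\Gamma(\hat\theta)$. Since $n\hat\theta|r-1|=O_p(1)(ns_1\hat\theta^2)^{1/2}$, we obtain
\begin{equation}
\Delta=o_p(1)\{1+\Gamma(\hat\theta)\}.\label{Delta2}
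\end{equation}

\emph{Observations with $z\geq2$.} Let $c_1=\sum_{k\geq2}k^4C^{k-2}/k!$. We claim that, for all $\theta\geq0$,
\begin{equation}
E[z^2g(\theta W)I\{z\geq2\}]\leq c_1s_1^{-1}Eg(\theta W).\label{swap}
\end{equation}
Fix $j$. Let $W_{(j)}=p_1^{-1}\prod_{k\neq j}Y_k$, and let $A_j$ be the event that $Y_k\geq2$ for all $k\neq j$. When $z\geq2$, (\ref{g}) gives $z^2g(\theta W)\leq Y_j^4g(\theta W_{(j)})$. Moreover, $E[Y_j^4I\{Y_j\geq2\}]\leq c_1\mu_j\Pr(Y_j=1)$. By independence, the left side of (\ref{swap}) is thus at most
$$c_1\mu_jE[g(\theta W)I\{A_j,\,Y_j=1\}].$$
The events $A_j\cap\{Y_j=1\}$ are disjoint. Dividing by $\mu_j$ and summing over $j$ proves (\ref{swap}).

The difference $f^*-f$ is nonnegative and nondecreasing in $\theta$, and it is at most $\sum_ig(\theta W_i)I\{z_i\geq2\}$. From (\ref{swap}) and (\ref{g}),
\begin{equation}
E\{f^*(\theta)-f(\theta)\}\leq\frac{c_1}{s_1}\Gamma(\theta),\qquad\Var f^*(\theta)\leq2\Big(1+\frac{c_1}{s_1}\Big)\Gamma(\theta).\label{mom}
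\end{equation}

\emph{The location of the maximum.} The function $\Gamma$ increases continuously from $0$ to $\infty$. Define $\theta_k$ by $\Gamma(\theta_k)=2^k$. Once $s_1\geq4c_1$, (\ref{mom}) and Chebyshev's inequality give
$$\Pr\{f^*(\theta_k)>-2^{k-1}\}\leq40\cdot2^{-k}.$$
Fix an integer $L\geq0$. Outside an event of probability at most $80\cdot2^{-L}$, we have $f^*(\theta_k)\leq-2^{k-1}$ for all $k\geq L$. Since $f^*$ is concave and $f^*(0)=0$, this implies $f^*(\theta)\leq-\Gamma(\theta)/4$ for all $\theta\geq\theta_L$.

If in addition $\hat\theta\geq\theta_L$, then (\ref{Delta}) requires $\Delta\geq\Gamma(\hat\theta)/4$, where $\Gamma(\hat\theta)\geq1$. By (\ref{Delta2}), the probability of this tends to zero. Hence $\limsup\Pr(\hat\theta\geq\theta_L)\leq80\cdot2^{-L}$ for every $L$. It follows that $\Gamma(\hat\theta)=O_p(1)$, and so $\Delta=o_p(1)$. When $\hat\theta<\theta_L$, we have $(f^*-f)(\hat\theta)\leq(f^*-f)(\theta_L)$, and the expectation of the right side is at most $c_12^L/s_1\to0$. Now (\ref{red}) follows from (\ref{Delta}).

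\emph{Poisson approximation.} The number of positive $W_i$ is binomial$(n,\rho)$. Its total variation distance from the Poisson distribution with the same mean is at most $\rho$ (Barbour and Hall, 1984), and $\rho\to0$. The positive values among the $W_i/n$ can therefore be coupled to agree, with high probability, with the points of a Poisson process whose intensity $\nu$ is $n$ times the law of $W/n$, restricted to $(0,\infty)$. Here $\int w\,d\nu=EW=1$. When they agree, $2\sup f$ is the statistic $T$ of proposition 1, with $\tau=n\theta$. By (\ref{red}), $\limsup\Pr(Q_n>x)\leq G(x-\epsilon)$ for $0<\epsilon<x$. Let $\epsilon\downarrow0$.
\end{proof}

\section{The log likelihood ratio test}

The least favourable sequences turn out to be
\begin{equation}
\mu_1=\dots=\mu_m=(t/n)^{1/m},\label{seq}
\end{equation}
with $m$ and $t$ fixed. They are admissible, since $n\mu_j$ grows at least like $\sqrt n$.

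\begin{theorem}
Let $x>0$.
\begin{enumerate}
\item[(i)] The test that rejects for $Q_n>x$ has asymptotic size $G(x)$. The value is the same if the dimension is fixed at any $m\geq2$.
\item[(ii)] If the supremum is taken over all null sequences with means at most $C$, admissible or not, then it lies between $G(x)$ and $e^{-x/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take (\ref{seq}) with $t<t_x$. Then $D(k,t)>x$ for all $k\geq1$, so lemma 1 gives $\Pr(Q_n>x)\to1-e^{-t}$. Letting $t\uparrow t_x$ proves the lower bounds.

For the upper bounds, note that every subsequence of a null sequence has a further subsequence of one of three types:
\begin{enumerate}
\item[(a)] $m\to\infty$ or $\mu_2\to0$;
\item[(b)] $m$ is fixed, $\mu_2$ is bounded away from zero and $n\mu_1\to\infty$;
\item[(c)] $m$ is fixed, $\mu_2$ is bounded away from zero and $n\mu_1$ is bounded.
\end{enumerate}
In case (a), lemma 3 gives the bound $G(x)$. In case (b) we have $np_1\to\infty$, and lemma 2 with (\ref{ZG}) gives the same bound. Case (c) is not admissible, so (i) is proved.

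In case (c), the first variable has $O_p(1)$ nonzero observations, and with high probability they all equal one. Also $\hat\lambda\leq\bar y_1=o_p(1)$. Hence, by (\ref{mix}),
$$Q_n\leq2\sup_{0\leq\omega\leq1}\sum_{i:y_{i1}\geq1}\log(1-\omega+\omega a_i^*/p_*)+o_p(1).$$
Given the first variable, the $a_i^*/p_*$ are independent with mean one, and (\ref{Ming}) gives the bound $e^{-x/2}$. Finally, $G(x)\leq t_x\leq t_xe^{1-t_x}=e^{-x/2}$.
\end{proof}

By (\ref{G}), the smallest constant critical value with asymptotic size at most $\alpha$ is
\begin{equation}
c_\alpha=2(t-1-\log t),\qquad t=-\log(1-\alpha).\label{crit}
\end{equation}
Furthermore, $G(x)=e^{-1-x/2}(e^{t_x}-1)/t_x$. So the two bounds in (ii) differ by a factor of at most $e$, and by Mills' ratio
\begin{equation}
G(x_\alpha)\sim\frac2e\,\alpha\sqrt{\pi\log(1/\alpha)},\qquad\alpha\to0.\label{infl}
\end{equation}

Admissibility cannot be dropped from (i). Take $m=2$, $\mu_1=1/n$ and $\mu_2=\epsilon<\min(e^{-x/2},4/27)$. The number $k$ of ones in the first variable is asymptotically Poisson with mean one, and (\ref{mix}) is an equality up to $o_p(1)$. In the limit, the test rejects if $k$ is one or two and the second variable is positive in all these $k$ observations (take $\omega=1$). It also rejects if $k=3$ and the second variable is positive in at least two of them (take $\omega=2/3$). These events have total limiting probability $\epsilon/e+\epsilon^2/(2e)+O(\epsilon^3)$. On the other hand, $G(x)=\epsilon/e+\epsilon^2/(2e^2)+O(\epsilon^3)$ at $\epsilon=e^{-x/2}$. Letting $\epsilon\uparrow e^{-x/2}$, we see that the supremum in (ii) exceeds $G(x)$ for all large $x$.

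\section{Bartlett correction}

Since $EZ_+^2=1/2$ and $E(Z_+^2\mid Z>0)=1$, a Bartlett factor may aim at either $2EQ_n$ or $E(Q_n\mid Q_n>0)$. Both appear in Larsson (2021), who also considers replacing $x_\alpha$ by $\chi_1^2(\alpha/\pi_n)$, where $\pi_n=\Pr(Q_n>0)$. The next theorem describes what happens when these aims are achieved. All tests accept when $Q_n=0$.

\begin{theorem}
Fix $m\geq2$, and consider the test that rejects for $Q_n>B_nx_\alpha$. The factor $B_n$ may depend on the data and on the true means.
\begin{enumerate}
\item[(i)] Suppose that $B_n/(2EQ_n)\to1$ in probability along (\ref{seq}), for all $t\in(0,1)$. Then the asymptotic size is at least $1-e^{-t}$ for every $t\in(0,1)$ such that
\begin{equation}
t-1-\log t>2x_\alpha t\,(t\log2-e^{-t}-\log t).\label{cond}
\end{equation}
In particular, it is at least $\{1+o(1)\}/(2x_\alpha)$ as $\alpha\to0$. For $B_n=2EQ_n$ it is also at most $1/(2x_\alpha)$, and hence equivalent to $1/\{4\log(1/\alpha)\}$.
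\item[(ii)] Suppose instead that $B_n/E(Q_n\mid Q_n>0)\to1$ in probability along the same sequences. Then the asymptotic size is at least $\alpha^{2/3}$ for all sufficiently small $\alpha$. This remains true with $\chi_1^2(\alpha/\pi_n)$ in place of $x_\alpha$.
\item[(iii)] The bootstrap factors, obtained by evaluating $2EQ_n$ and $E(Q_n\mid Q_n>0)$ at $\mu_j=\bar y_j$, satisfy the convergence assumptions in (i) and (ii), respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t<1$, the identity $E(N_t\log N_t)=tE\log(1+N_t)$ gives
\begin{equation}
ED(N_t,t)=2t\{E\log(1+N_t)-e^{-t}-\log t\}.\label{ED}
\end{equation}

(i) By lemma 1, $B_n\to2ED(N_t,t)$ in probability along (\ref{seq}). Since $\log(1+k)\leq k\log2$ for integers $k\geq0$, (\ref{cond}) and (\ref{ED}) imply $D(1,t)>2x_\alpha ED(N_t,t)$. The rejection probability then tends to $\Pr(N_t\geq1)=1-e^{-t}$. For fixed $\epsilon\in(0,1)$, the choice $t=(1-\epsilon)/(2x_\alpha)$ satisfies (\ref{cond}) when $\alpha$ is small. The upper bound is Markov's inequality, and $x_\alpha\sim2\log(1/\alpha)$.

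(ii) By lemma 1, $B_n\to b=ED(N_t,t)/(1-e^{-t})$ in probability. As $t\uparrow1$, (\ref{ED}) and $E\log(1+N_1)=0.5734\ldots$ show that $b\to0.650\ldots$. Fix $t<1$ with $b<2/3$. In both versions of the test, the critical value converges to $bx$, where $x\sim2\log(1/\alpha)$ as $\alpha\to0$.

Let $k$ be the smallest integer with $D(k,t)>bx$. For large $x$ we have $k\geq2$, $k=O(x)$ and $D(k,t)\leq bx+2\log(k/t)$. Using $k!\leq ek^{k+1/2}e^{-k}$, we find that the asymptotic size is at least
$$\Pr(N_t=k)\geq\frac{e^{-D(k,t)/2}}{e\sqrt k}\geq\frac{te^{-bx/2}}{ek^{3/2}}=\alpha^{b+o(1)}.$$

(iii) By lemma 1, $EQ_n$ and $\pi_n$ have the same limits along every sequence with $n\mu_j^m\to t$ for all $j$. Under (\ref{seq}), $n\bar y_j^m\to t$ in probability. So the values at $\mu_j=\bar y_j$ converge in probability to these limits.
\end{proof}

By comparison with (\ref{infl}), both kinds of exact correction have larger asymptotic size than the uncorrected test when $\alpha$ is small. The first order correction behaves differently.

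\begin{proposition}
For $m=2$, the asymptotic size of the test (\ref{Lar}) is at most $\kappa\alpha$ for all $\alpha<1/2$, where $\kappa$ is an absolute constant. At $\alpha=0.05$ it exceeds $0.06$.
\end{proposition}

\begin{proof}
Write $x=x_\alpha$. Along an admissible sequence we may assume that $n\mu_1\mu_2\to t\in[0,\infty]$. If $t=0$, then $Q_n=0$ with high probability. If $t=\infty$, then lemma 2 and $\hat R>0$ give the bound $\alpha$. Otherwise $\mu_2\to0$, because $n\mu_1\to\infty$, and $\hat R/n\to1/(6t)$ in probability. By lemma 1, the upper limit of the rejection probability is then at most $\Pr(N_t\geq k)$, where $k$ is the smallest integer with
$$d=D(k,t)\geq x+x/(6t).$$

Put $u=k/t>1$ and $h=u\log u-u+1$, so that $d=2th$. A geometric series and Stirling's formula give
$$\Pr(N_t\geq k)\leq\frac{\Pr(N_t=k)}{1-1/u}\leq\frac{e^{-d/2}}{\sqrt{2\pi d}}\cdot\frac{\sqrt{2uh}}{u-1}.$$
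We may assume $x\geq1$, since otherwise $\alpha>0.15$. With $v=d-x$, we have $v\geq xh/(3d)$. Hence $v(1+v)\geq vd/x\geq h/3$, and so $v\geq\sqrt{h/3}-1$. Mills' ratio gives $e^{-x/2}/\sqrt{2\pi x}\leq2\alpha$. Therefore
$$\Pr(N_t\geq k)\leq2\alpha\,\frac{\sqrt{2uh}}{u-1}\exp\Big(\frac12-\sqrt{\frac h{12}}\Big).$$
The function of $u$ on the right is continuous, has a finite limit as $u\downarrow1$ and tends to zero as $u\to\infty$. So it is bounded.

For $\alpha=0.05$, take (\ref{seq}) with $t=2.08$. Then $D(5,t)=2.930\ldots$, while $x+x/(6t)=2.922\ldots$. The asymptotic size is thus at least $\Pr(N_t\geq5)=0.0601\ldots$.
\end{proof}

\section{Numerical values}

Table 1 evaluates the formulas above, and no simulation is involved. The lower limits for the factor $2EQ_n$ come from (\ref{cond}) with $t=0.165$, $0.088$ and $0.051$. They also apply to its bootstrap version. The upper limits are $1/(2x_\alpha)$.

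\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Nominal level (\%) & 5 & 1 & 0.1\\
\hline
Asymptotic size, no correction (\%) & 10.03 & 2.49 & 0.311\\
Asymptotic size, factor $2EQ_n$ (\%) & 15.2--18.5 & 8.4--9.3 & 4.9--5.3\\
Usual critical value $x_\alpha$ & 2.71 & 5.41 & 9.55\\
Critical value $c_\alpha$ from (\ref{crit}) & 4.04 & 7.22 & 11.82\\
\hline
\end{tabular}
\caption{Asymptotic sizes and critical values, for any $m\geq2$.}
\end{table}

At the 5\% level, $c_\alpha$ exceeds $3.84$. Hence even the seemingly cautious practice of ignoring the boundary and using $\chi^2(1)$ fails to control the asymptotic size.

\section{Conclusion}

For bounded means and diverging expected totals, we have found the asymptotic size of the independence test in closed form, and it does not depend on the dimension. The worst case occurs when a single observation with all components positive is enough to reject.

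The same sequences limit what can be gained by refining Larsson's expansion. A factor that reproduces the expectation along them has, at small levels, a larger asymptotic size than no correction at all. In dimension two, the first order factor is within a constant multiple of the nominal level. These are statements about the worst case and about matching expectations. They do not exclude gains at fixed means, and an exactly valid test can always be obtained by conditioning on the totals.

We have not treated unbounded means. When an expected total may stay bounded, we have determined the worst case only within a factor $e$.

\section*{References}
\noindent
Andrews, D.W.K., Guggenberger, P. (2010) Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. {\it Econometric Theory} 26, 426-468.
\vskip.2cm\noindent
Barbour, A.D., Hall, P. (1984) On the rate of Poisson convergence. {\it Mathematical Proceedings of the Cambridge Philosophical Society} 95, 473-480.
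\vskip.2cm\noindent
Barlow, R.E., Marshall, A.W. (1964) Bounds for distributions with monotone hazard rate, I. {\it Annals of Mathematical Statistics} 35, 1234-1257.
\vskip.2cm\noindent
Bartlett, M.S. (1937) Properties of sufficiency and statistical tests. {\it Proceedings of the Royal Society of London A} 160, 268-282.
\vskip.2cm\noindent
Battey, H., McCullagh, P., Xiang, D. (2024) Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.
\vskip.2cm\noindent
Berrett, T.B., Samworth, R.J. (2021) USP: an independence test that improves on Pearson's chi-squared and the $G$-test. arXiv:2101.10880.
\vskip.2cm\noindent
Chernoff, H. (1954) On the distribution of the likelihood ratio. {\it Annals of Mathematical Statistics} 25, 573-578.
\vskip.2cm\noindent
Cowan, G., Cranmer, K., Gross, E., Vitells, O. (2011) Asymptotic formulae for likelihood-based tests of new physics. {\it European Physical Journal C} 71, 1554.
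\vskip.2cm\noindent
Elkantassi, S., Bellio, R., Brazzale, A.R., Davison, A.C. (2023) Improved inference for a boundary parameter. {\it Canadian Journal of Statistics} 51, 780-799.
\vskip.2cm\noindent
Frydenberg, M., Jensen, J.L. (1989) Is the `improved likelihood ratio statistic' really improved in the discrete case? {\it Biometrika} 76, 655-661.
\vskip.2cm\noindent
Gaffke, N. (2005) Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. {\it Mathematical Methods of Statistics} 14, 451-467.
\vskip.2cm\noindent
He, Y., Meng, B., Zeng, Z., Xu, G. (2021) On the phase transition of Wilks' phenomenon. {\it Biometrika} 108, 741-748.
\vskip.2cm\noindent
Karlis, D. (2003) An EM algorithm for multivariate Poisson distribution and related models. {\it Journal of Applied Statistics} 30, 63-77.
\vskip.2cm\noindent
Larsson, R. (2021) Bartlett correction of an independence test in a multivariate Poisson model. arXiv:2103.10058.
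\vskip.2cm\noindent
Lawley, D.N. (1956) A general method for approximating to the distribution of likelihood ratio criteria. {\it Biometrika} 43, 295-303.
\vskip.2cm\noindent
Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I. (2026a) Combining e-values using demi-supermartingales. arXiv:2603.10329.
\vskip.2cm\noindent
Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I. (2026b) A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
\vskip.2cm\noindent
Rocke, D.M. (1989) Bootstrap Bartlett adjustment in seemingly unrelated regression. {\it Journal of the American Statistical Association} 84, 598-601.
\vskip.2cm\noindent
Self, S.G., Liang, K.Y. (1987) Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. {\it Journal of the American Statistical Association} 82, 605-610.
\vskip.2cm\noindent
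Vlassis, N., Thomas, P.S. (2026) An exact distribution-free test for means of nonnegative random variables. Preprint.
\vskip.2cm\noindent
Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics} 20, 595-601.

\end{document}
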